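# Proper Robust Learnability of Hypothesis Classes: A Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which classes of binary classifiers can be learned robustly against adversarial perturbations by a proper learner, that is, one that returns a member of the class. Finite VC dimension is known to suffice for improper learners, whatever the perturbation sets, and known not to suffice for proper ones. We identify the missing condition. A class is properly learnable for all perturbation sets if and only if its VC dimension $d$ and the Helly number $k$ of its version spaces are both finite. In that case some robust empirical risk minimizer succeeds; all of them succeed exactly when the star number is finite. We then study the dependence on $k$. Every class needs $\Omega(\log k)$ examples, and the optimal bound at Littlestone dimension $\ell$ is $\Theta(\ell\log k)$. By contrast, no bound of the form $f(d)\log k$ holds. As an application, every fully connected ReLU architecture with at least two inputs and three first-layer units fails to be properly learnable for some perturbation sets, although it is always learnable improperly.

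## I. INTRODUCTION

In security-sensitive applications, a classifier must remain correct when an adversary perturbs its input. Each training example then imposes a constraint on a whole set of inputs. The usual approach, *robust empirical risk minimization* (RERM), selects a member of the hypothesis class that satisfies all the sampled constraints. It is a *proper* method, since its output stays in the class.

Montasser, Hanneke and Srebro [1] proved that every class of finite VC dimension is robustly learnable, for arbitrary perturbation sets, by an improper learner. They also built a class of VC dimension one on which all proper learners fail, and asked whether such gaps occur for concrete classes such as neural networks. Known conditions for proper learning are of two kinds. Some bound the capacity of the robust loss, and so restrict the perturbation sets [2], [3]. Others require the constraints to be convex in a finite-dimensional parameter [4], [5].

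Our goal is a proper counterpart of the theorem of [1]: an exact description of the classes that are properly learnable for arbitrary perturbation sets. This description is our first contribution (Section III and Table I). It involves the VC dimension and a Helly number. Our second contribution concerns how the sample complexity depends on the Helly number (Section IV). The dependence is logarithmic at bounded Littlestone dimension, but not at bounded VC dimension. Section V applies the characterization to neural networks.

| For every perturbation map, ... | if and only if | Reference |
|---|---|---|
| some learner is PAC | finite VC dimension | [1] |
| some proper learner is PAC | finite VC dimension and Helly number | Sec. III-A, III-B |
| some RERM is PAC | finite VC dimension and Helly number | Sec. III-A, III-B |
| every RERM is PAC | finite star number | Sec. III-C |

*Table I. Conditions for robust learnability. The ReLU networks of Section V satisfy only the first row. Halfspaces in dimension at least two satisfy exactly the first three.*

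### A. Connections with the Literature

Improper robust learnability is characterized in [6]. We are not aware of a characterization for proper learners.

Without perturbations, Helly-type parameters govern proper learning in the distributed [7], PAC [8] and online [9] models. Our Helly number equals the *projection number* of Bousquet, Hanneke, Moran and Zhivotovskiy [8]. In their setting every VC class is properly learnable, and this parameter affects only a logarithmic factor. Here it decides whether proper learning is possible at all. De Loera et al. [5] use Helly numbers to bound the sample size for convex constraints over a subset of $\mathbb R^n$. We assume no Euclidean structure.

Our proofs use several known techniques:

- The learner of Section III-A combines the projection step of [8] with bagging of RERMs and a leave-one-out analysis, which Montasser [10] used for improper learning. Its confidence analysis follows [11].
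- Section III-B carries the subset-indexed construction of [1] into an arbitrary class of large Helly number.
- Section IV-A combines ideas from [8], [9] and [12].

*Notation.* We write $[n]=\{1,\dots,n\}$, and $\log$ for the binary logarithm. Constants in asymptotic notation are absolute.

## II. ADVERSARIALLY ROBUST LEARNING

We use the model of [1]. Let $X$ be a set and $H\subseteq\{0,1\}^X$ a class with at least three members. A *constraint* is a possibly infinite set $S\subseteq X\times\{0,1\}$. A classifier $h$ *satisfies* $S$ if $h(x)=y$ for all $(x,y)\in S$, and *violates* $S$ otherwise. A family of constraints is *satisfiable* if a single member of $H$ satisfies all of them.

A *perturbation map* $U$ assigns to each $x\in X$ a set $U(x)\subseteq X$ containing $x$. We identify an example $(x,y)$ with the constraint $U(x)\times\{y\}$.

**Definition 1.** Let $P$ be a distribution on examples. The *robust risk* $V_P(h)$ is the probability that $h$ violates an example drawn from $P$. We call $P$ *realizable* if $V_P(h)=0$ for some $h\in H$.

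**Definition 2.** A *learner* maps finite tuples of examples to classifiers, and may depend on $H$ and $U$. It is *proper* if its outputs lie in $H$. It is an *RERM* if it is proper and its output satisfies all the input examples whenever these are satisfiable.

**Definition 3.** A learner is *$(\epsilon,\delta)$-accurate with $N$ examples* if, for every realizable $P$, its output on $N$ independent examples has robust risk at most $\epsilon$ with probability at least $1-\delta$. It is *PAC* if, for all $\epsilon,\delta\in(0,1)$, this holds for all sufficiently large $N$. We let $N_H(\epsilon,\delta)$ be the least $N$ such that, for every $U$, some proper learner is $(\epsilon,\delta)$-accurate with $N$ examples.

As usual, the events considered are assumed measurable. Our lower bounds use only finitely supported distributions.

**Remark 1.** For a single $U$, proper learnability can be undecidable. Let $\mathcal F$ be the family of finite subsets of $[0,1]$, let $X=[0,1]\sqcup\mathcal F$, and let $H$ consist of the indicators $h_F$ of the single points $F\in\mathcal F$. Put $U(x)=\{x\}\cup\{F:x\notin F\}$ for $x\in[0,1]$, and $U(F)=X$. The only satisfiable examples are $(x,0)$ with $x\in[0,1]$, and $h_F$ satisfies $(x,0)$ exactly when $x\in F$. This is the learning problem shown to be independent of ZFC in [13]; see [14] for a multiclass analogue. It is one reason to quantify over all $U$, as [1] does.

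### A. Classical Dimensions

The *VC dimension* $d$ is the supremum of the sizes of finite sets on which $H$ realizes all labelings. By Sauer's lemma, $H$ realizes at most $(eb/d)^d$ labelings of any $b\ge d$ points.

**Theorem 1** ([1])**.** *If $d<\infty$, then a PAC learner exists for every $U$. There are a class with $d=1$ and a map $U$ for which no proper learner is PAC.*

The *star number* [15] is the supremum of all $n$ for which there are points $x_1,\dots,x_n$ and $h_0,\dots,h_n\in H$ such that, for $i,j\in[n]$, $h_i(x_j)\ne h_0(x_j)$ exactly when $i=j$.

The *Littlestone dimension* $\ell=\operatorname{Ldim}(H)$ [16] is the supremum of the depths of complete binary trees, with points at the internal nodes, all of whose root-to-leaf labelings are realized by $H$. We set $\operatorname{Ldim}(\emptyset)=-1$.

### B. The Helly Number

**Definition 4.** The *Helly number* $k$ of $H$ is the least integer $k\ge2$ such that every finite unsatisfiable family of constraints has an unsatisfiable subfamily with at most $k$ members. If no such integer exists, then $k=\infty$.

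**Example 1.** For halfspaces $x\mapsto\mathbf 1[\langle w,x\rangle+b>0]$ on $\mathbb R^n$, the parameters $(w,b)$ that satisfy a constraint form a convex set. Helly's theorem gives $k\le n+2$. For $n\ge2$, points on a circle show that the star number is infinite.

The next proposition identifies $k$ with the projection number of [8].

**Proposition 1.** *Let $K\ge2$ be an integer. Then $k\le K$ if and only if, for every finitely supported distribution $\mu$ on $H$, there is $f\in H$ with*
$$\mu\{h:h(x)=f(x)\}\ge 1/K\qquad\text{for all }x\in X.\tag{1}$$

*Proof.* Suppose $k\le K$. For each $I\subseteq\operatorname{supp}\mu$ with $\mu(I)>1-1/K$, let $S_I$ be the set of pairs $(x,y)$ with $h(x)=y$ for all $h\in I$. Any $K$ such sets $I$ have a common member, so any $K$ of the $S_I$ are satisfiable. There are finitely many $S_I$, so some $f\in H$ satisfies them all. If (1) failed at $x$, then $f$ would violate $S_I$ for $I=\{h\in\operatorname{supp}\mu:h(x)\ne f(x)\}$.

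Suppose $k>K$. Take a minimal unsatisfiable family $S_1,\dots,S_j$ with $j>K$, and let $h_i\in H$ satisfy all members except $S_i$. Let $\mu$ be uniform on $h_1,\dots,h_j$. Every $f\in H$ violates some $S_i$ at some point, and only $h_i$ can agree with $f$ there. Hence (1) fails. ∎

When $k<\infty$, we fix for each $\mu$ a hypothesis $\Pi(\mu)$ satisfying (1) with $K=k$.

## III. FINITE VC DIMENSION AND FINITE HELLY NUMBER ARE NECESSARY AND SUFFICIENT

The following theorem gives the last three rows of Table I.

**Theorem 2.** *(i) The following are equivalent:*

- *(a) for every $U$, some proper learner is PAC;*
- *(b) for every $U$, some RERM is PAC;*
- *(c) $d<\infty$ and $k<\infty$.*

*(ii) If (c) holds, then for $\epsilon\le1/16$ and $\delta\le1/100$,*
$$\Omega\!\left(\frac{d+\log k+\log(1/\delta)}{\epsilon}\right)\le N_H(\epsilon,\delta)\le O\!\left(\frac{dk\log k+\log(1/\delta)}{\epsilon}\right).$$

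*(iii) Every RERM is PAC for every $U$ if and only if the star number is finite.*

For bounded $k$, the bounds in (ii) match, and have the same order as in ordinary PAC learning.

Clearly (b) implies (a). For $U(x)=\{x\}$, the classical lower bound $\Omega((d+\log(1/\delta))/\epsilon)$ of [17], [18] applies; in particular, (a) implies $d<\infty$. The remaining claims are proved in the three subsections below.

### A. A Proper Learner for Finite Helly Number

Assume (c). For each satisfiable constraint $S$, fix $h_S\in H$ satisfying it. Let $\theta\in(0,1/2]$, and let $S_1,\dots,S_n$ be a satisfiable family. Form a random set $T\subseteq[n]$ by deleting each index independently with probability $\theta$. Let $h_T$ be the hypothesis fixed for $\bigcup_{i\in T}S_i$, let $\mu$ be its law, and put
$$\mathcal A_\theta(S_1,\dots,S_n)=\Pi(\mu).$$
This function is symmetric in its arguments. On unsatisfiable inputs, let it return a fixed member of $H$.

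**Proposition 2.** *For a satisfiable family $S_1,\dots,S_n$, the number of indices $i$ such that $\mathcal A_\theta((S_j)_{j\ne i})$ violates $S_i$ is at most*
$$M_\theta=4d\,(k/\theta)\log(k/\theta).$$

*Proof.* Let $B$ be the set of these indices and $b=|B|$. We may assume $b\ge d$. For each $i\in B$, fix $(x_i,y_i)\in S_i$ on which $\mathcal A_\theta((S_j)_{j\ne i})$ errs. Define
$$E_T=\{i\in B:h_T(x_i)\ne y_i\}.$$
Conditionally on $i\notin T$, the law of $h_T$ is the one used to compute $\mathcal A_\theta((S_j)_{j\ne i})$. By (1), $\Pr[i\in E_T]\ge\theta/k$. Hence $\mathbb E|E_T|\ge\theta b/k$.

The set $E_T$ is disjoint from $T$. By Sauer's lemma, it belongs to a fixed family $\mathcal E$ of at most $(eb/d)^d$ sets. Therefore
$$2^{\mathbb E|E_T|}\le\mathbb E\,2^{|E_T|}\le\sum_{E\in\mathcal E}(2\theta)^{|E|}\le(eb/d)^d .$$
With $u=b/d$ and $a=k/\theta\ge4$, we obtain $u\le a\log(eu)$. The function $u/\log(eu)$ is increasing for $u\ge1$. It exceeds $a$ at $u=4a\log a$, because $4e\log a<a^3$. Thus $u\le4a\log a$. ∎

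**Proposition 3.** *For $\theta=1/(k+1)$, the learner $\mathcal A_\theta$ is a PAC RERM.*

*Proof.* If $(x,y)\in S_i$, then $h_T(x)\ne y$ has probability at most $\theta<1/k$. By (1), $\Pi(\mu)(x)=y$, so $\mathcal A_\theta$ is an RERM. By exchangeability and Proposition 2, its expected robust risk after $N$ examples is at most $M_\theta/(N+1)$. Markov's inequality concludes the proof. ∎

This shows that (c) implies (b). We next prove the upper bound in (ii).

**Proposition 4.** $N_H(\epsilon,\delta)=O\big((dk\log k+\log(1/\delta))/\epsilon\big)$.

*Proof.* Let $M=M_{1/2}$. Draw $3n$ blocks of $m=\lceil1/\epsilon\rceil$ examples, and let $S_t$ be the union of the constraints in block $t$. A classifier $h$ violates a random block with probability $W(h)=1-(1-V_P(h))^m$. If $W(h)\le1/2$, then $V_P(h)\le\epsilon$.

For $n<t\le2n$, put $f_t=\mathcal A_{1/2}(S_1,\dots,S_{t-1})$, and let $L_t$ be the indicator that $f_t$ violates $S_t$. All sums below run over these $t$.

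Condition on the unordered collection of the first $t$ blocks and on all later blocks. This determines $L_{t+1},\dots,L_{2n}$. By Proposition 2, the conditional probability of $L_t=1$ is at most $M/n$. Applying this for $t=n+1,\dots,2n$ in turn gives
$$\mathbb E\,2^{\sum L_t}\le(1+M/n)^n\le e^M .$$
Conditioning instead on the first $t-1$ blocks, the mean of $2^{-L_t}$ is $1-W(f_t)/2\le e^{-W(f_t)/2}$. Hence
$$\mathbb E\big[e^{\sum W(f_t)/2}\,2^{-\sum L_t}\big]\le1 .$$
By the Cauchy–Schwarz inequality, $\mathbb E\,e^{\sum W(f_t)/4}\le e^{M/2}$. So some $f_t$ has $W(f_t)\le1/4$, except with probability at most $e^{M/2-n/16}$.

Return the $f_t$ that violates the fewest of the last $n$ blocks. By Hoeffding's inequality, all empirical violation frequencies are within $1/8$ of their means, except with probability at most $2ne^{-n/32}$. Outside both exceptional events, the output has $W\le1/2$. It suffices to take $n=O(M+\log(1/\delta))$. ∎

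### B. A Perturbation Map without a Proper Learner

The next proposition gives the term $\log k$ in (ii).

**Proposition 5.** *Let $n\ge2$ be even, $k\ge2^{n+2}$ and $\epsilon\le1/16$. There is a map $U$ for which no proper learner is $(\epsilon,1/10)$-accurate with $N\le n/(128\epsilon)$ examples.*

*Proof.* Take a finite minimal unsatisfiable family with at least $2^{n+2}$ members. Split each member into its part with label $0$ and its part with label $1$, and pass to a minimal unsatisfiable subfamily $\mathcal S$. By minimality of the original family, $\mathcal S$ contains a part of every original member. So some label $y$ is carried by at least $2^{n+1}$ members of $\mathcal S$.

For $S\in\mathcal S$, let $h^S\in H$ satisfy all the other members, and let $x_S$ be a point at which $h^S$ violates $S$. The points $x_S$ of the members with label $y$ are distinct, because $h^S$ satisfies every member other than $S$.

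Choose distinct members $S_T$ with label $y$, indexed by the sets $T\subseteq[n]$ of size $n/2$, and call them *active*. At least $2^n$ members with label $y$ remain inactive. Choose distinct *centers* $c_0,\dots,c_n$ among their points $x_S$. Let $Q$ be the set of points of the inactive members with label $y$, and $Q'$ the set of points of the members with label $1-y$. These two sets are disjoint, since any $h^{S_T}$ satisfies all inactive members. Define
$$U(c_0)=Q,\qquad U(c_i)=\{c_i\}\cup\bigcup_{T\not\ni i}\{x:(x,y)\in S_T\}\quad(i\in[n]).$$
If $Q'\ne\emptyset$, choose a further center $c'\in Q'$ and put $U(c')=Q'$. Elsewhere put $U(x)=\{x\}$.

Let $P_T$ spread mass $8\epsilon$ evenly over the examples $(c_i,y)$ with $i\in T$. It divides the remaining mass evenly between $(c_0,y)$ and, if $c'$ exists, $(c',1-y)$. The hypothesis $h^{S_T}$ has zero robust risk, so $P_T$ is realizable.

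Every $h\in H$ violates some member of $\mathcal S$. If it violates an inactive member, then $V_{P_T}(h)\ge1/4>\epsilon$. If it violates $S_{T'}$, then it violates $(c_i,y)$ for every $i\notin T'$, so that
$$V_{P_T}(h)\ge16\epsilon\,|T\setminus T'|/n.\tag{2}$$

Draw $T$ uniformly, and then draw $N$ examples from $P_T$. Let $O\subseteq T$ be the set of observed indices. Since $\mathbb E|O|\le n/16$, we have $|O|\le n/8$ with probability at least $1/2$. Condition on such a sample. Then $T$ is uniform among the sets of size $n/2$ that contain $O$.

If the output violates an inactive member, the learner fails. Otherwise, fix $T'$ such that it violates $S_{T'}$. At least $3n/8$ indices lie outside $T'\cup O$, and each belongs to $T$ with probability
$$\frac{n/2-|O|}{n-|O|}\ge\frac37 .$$
Thus $|T\setminus T'|$ has conditional mean at least $9n/56$. It is at most $n/2$, so it exceeds $n/16$ with probability at least $11/49>1/5$. By (2), the overall failure probability exceeds $1/10$. The same then holds for some fixed $T$. ∎

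To show that (a) implies (c), we need a single map that defeats all sample sizes.

**Proposition 6.** *If $k=\infty$, there is a map $U$ for which no proper learner is PAC.*

*Proof.* For each even $n$, fix $\mathcal S$, $y$ and the active members as above, and write $Q'_n$ for the resulting set $Q'$. The proof of Proposition 5 uses only the values of $U$ at the centers. It therefore suffices to choose centers for infinitely many $n$ so that no point receives two different perturbation sets.

If one set occurs as $Q'_n$ infinitely often, keep only those $n$. If that set is nonempty, choose one center $c'$ at the outset and share it among them. If no set occurs infinitely often, then for every finite set of points, all but finitely many $Q'_n$ contain a point outside it.

In either case, proceed inductively. Only finitely many centers have been used so far. For large $n$, we can pick unused centers $c_0,\dots,c_n$ among the at least $2^n$ candidates, and in the second case also an unused $c'$. ∎

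### C. Arbitrary RERMs and the Star Number

We now prove (iii).

**Proposition 7.** *If the star number is finite, every RERM is PAC for every $U$. Otherwise, some RERM is not PAC for some $U$.*

*Proof.* Suppose that $H$ realizes every pattern of satisfaction and violation on $n$ examples. Let $h_0$ satisfy all of them, and let $h_i$ violate only the $i$-th, at a point $x_i$. These points and hypotheses show that the star number is at least $n$. So a finite star number bounds the VC dimension of the robust loss class, and every RERM is PAC by the classical bound for consistent learners [17].

Suppose the star number is infinite. For each $n$ in turn, take a configuration as in its definition, so large that $h_0$ gives one label $y$ to $2^n+n$ of its points not yet used as centers. Name these points $c_1,\dots,c_n$ and $x_T$ for $T\subseteq[n]$. Let $h_T$ be the hypothesis associated with $x_T$. Put
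$$U(c_i)=\{c_i\}\cup\{x_T:i\notin T\},$$
and $U(x)=\{x\}$ at the points never used as centers. Then $h_T$ satisfies $(c_i,y)$ exactly when $i\in T$.

Choose an RERM that returns $h_T$ when its sample consists of the examples with index set $T\ne\emptyset$. Among these $n$ constraints, its output satisfies only the sampled ones. This is shattering in the sense of the dVC dimension of Berger and Jungers [19], and their argument applies. The uniform distribution on the $n$ examples is realized by $h_0$, while the output has robust risk at least $1/2$ whenever $1\le N\le n/2$. Since $n$ is arbitrary, this RERM is not PAC. ∎

## IV. DEPENDENCE OF THE SAMPLE COMPLEXITY ON THE HELLY NUMBER

Theorem 2 shows that every class needs $\Omega(\log k)$ examples. We now ask whether logarithmic growth is also enough. The answer depends on which dimension is bounded.

**Theorem 3.** *Let $\epsilon\le1/16$ and $\delta\le1/100$.*

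*(i) If $\ell$ and $k$ are finite, then $N_H(\epsilon,\delta)=O\big((\ell\log k+\log(1/\delta))/\epsilon\big)$.*

*(ii) For all $\ell\ge1$ and $k\ge2^{13}$, some finite class with Littlestone dimension at most $\ell$ and Helly number at most $k$ has $N_H(\epsilon,\delta)=\Omega(\ell\log k/\epsilon)$.*

*(iii) For all $d\ge10$ and all sufficiently large $k$, some finite class with VC dimension at most $d$ and Helly number at most $k$ has*
$$N_H(\epsilon,\delta)=\Omega\!\left(\frac{d\log^2k}{\epsilon\log\log k}\right).$$

### A. A Logarithmic Bound for Finite Littlestone Dimension

Assume that $\ell$ and $k$ are finite. We first show that non-membership in $H$ has a short certificate.

**Proposition 8.** *For every $g\in\{0,1\}^X\setminus H$, there is a set of at most $k$ points on which no member of $H$ coincides with $g$.*

*Proof.* Suppose not. By Definition 4, on every finite set some member of $H$ coincides with $g$. We construct $h_1,h_2,\dots\in H$ as follows. Whenever a nonempty collection $(h_i)_{i\in I}$ of already chosen hypotheses has a common point of disagreement with $g$, fix one such point $x_I$. Choose $h_t$ to agree with $g$ at all the points $x_I$ with $I\subseteq[t-1]$.

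Suppose that $h_{i_1},\dots,h_{i_r}$, with $i_1<\dots<i_r$, have a common point of disagreement with $g$. Then $h_{i_a}$ disagrees with $g$ at $x_{\{i_1,\dots,i_j\}}$ exactly when $a\le j$. Binary search on these points gives $\ell\ge\lfloor\log r\rfloor$, so $r<2^{\ell+1}$.

Let $\mu$ be the law of $h_t$ for $t$ uniform in $[k2^{\ell+1}]$. At every point, disagreement with $g$ has $\mu$-probability below $1/k$. Hence $g=\Pi(\mu)\in H$, a contradiction. ∎

*Proof of Theorem 3(i).* For each nonempty $H'\subseteq H$, fix a classifier $g_{H'}$ such that, for every $x$, the subclass
$$H'_x=\{h\in H':h(x)\ne g_{H'}(x)\}$$
has smaller Littlestone dimension than $H'$. It exists because the two label classes at $x$ cannot both have full dimension [16].

Draw $2\ell$ blocks of $m$ examples, and regard each block as one constraint. For $J\subseteq[2\ell]$, consider the following branching procedure. It starts from $H'=H$, and a branch ends without output if $H'$ becomes empty.

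1. If $g_{H'}\notin H$, branch over the at most $k$ points $x$ of Proposition 8, replacing $H'$ by $H'_x$.
2. If $g_{H'}\in H$ violates a block in $J$, take the first such block. Choose a point $x$ of violation by a fixed rule depending only on $g_{H'}$ and that block, and replace $H'$ by $H'_x$.
3. Otherwise, output $g_{H'}$ and end the branch.

Each replacement lowers the Littlestone dimension. So the list $\mathcal L(J)$ of outputs has at most $k^\ell$ members. It depends only on the blocks in $J$.

For $J=[2\ell]$, some branch retains a hypothesis that satisfies all the blocks. That branch never becomes empty, so it has an output. The learner returns any $f\in\mathcal L([2\ell])$; this $f$ lies in $H$ and satisfies all the blocks.

The branch leading to $f$ uses at most $\ell$ blocks in step 2. It is also a branch of the procedure for any $J$ of size $\ell$ containing those blocks. Thus, for some such $J$, $f\in\mathcal L(J)$ and $f$ satisfies the $\ell m$ examples outside $J$. By a union bound,
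$$\Pr[V_P(f)>\epsilon]\le4^\ell k^\ell e^{-\epsilon\ell m}.$$
Take $m=\lceil(\ell\ln(4k)+\ln(1/\delta))/(\epsilon\ell)\rceil$. ∎

### B. Classes of Bounded VC Dimension without a Logarithmic Bound

We build a class whose members must commit to $R$ letters of a large alphabet, although its VC dimension does not grow with $R$.

Let $A$ be an alphabet with $|A|=RB$, where $B\ge2$. A *word* is a sequence of distinct letters. The domain consists of the pairs $(w,a)$, where $w$ is a word of length less than $R$ and $a\in A$. For each word $\gamma$ of length $R$, define
$$h_\gamma(w,a)=\mathbf 1[\gamma_{j+1}=a],$$
where $j$ is the length of the longest common prefix of $\gamma$ and $w$. Let $H_{R,B}$ be the class of all $h_\gamma$. For every $E\subseteq A$,
$$h_\gamma\text{ vanishes on }\{(w,a):a\in E\}\iff\gamma\text{ has no letter in }E.\tag{3}$$
Indeed, $h_\gamma(w,a)=1$ forces $a$ to be a letter of $\gamma$, and $h_\gamma(\gamma_1\cdots\gamma_j,\gamma_{j+1})=1$ for every $j<R$.

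**Proposition 9.** *$H_{R,B}$ has VC dimension at most $10$.*

*Proof.* Fix points $(w_i,a_i)$, $i\in[t]$. Given $\gamma$, choose $i^*$ such that $w_{i^*}$ has the longest common prefix with $\gamma$, of length $j$. Let $I$ be the set of those $i$ for which $w_i$ and $w_{i^*}$ share a prefix of length $j$.

For $i\notin I$, the words $w_i$ and $\gamma$ separate within the first $j$ positions, where $\gamma$ agrees with $w_{i^*}$. So the label of $(w_i,a_i)$ is determined by $i^*$. For $i\in I$, the label is $\mathbf 1[\gamma_{j+1}=a_i]$.

There are $t$ choices of $i^*$. Given $i^*$, the possible sets $I$ are nonempty and nested, so there are at most $t$ of them. Given $I$, at most $t+1$ labelings occur on it. This leaves at most $t^2(t+1)$ labelings in total, which is less than $2^t$ for $t=11$. ∎

**Proposition 10.** *For $R\ge3$, $H_{R,B}$ has Helly number at most $K=B(2R)^{R+1}$.*

*Proof.* We verify (1). Let $\mu$ be a distribution on words of length $R$, and let $\mu(v)$ be the mass of the words with prefix $v$. When $|v|<R$ and $\mu(v)>0$, call a letter $b$ *heavy at $v$* if $\mu(vb)\ge\mu(v)/(2|A|)$. The heavy letters carry at least half of $\mu(v)$, and none of them occurs in $v$.

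Start from the empty word $v$. While $|v|<R$ and fewer than $R$ letters are heavy at $v$, append the heaviest one. Each step retains a fraction at least $1/(2R)$ of the mass, so the final $v$ has $\mu(v)\ge(2R)^{-R}$. If $|v|=R$, then $f=h_v$ satisfies (1).

Otherwise, at least $R$ letters $b$ are heavy at $v$, and each has $\mu(vb)\ge1/K$. Complete $v$ to a word $\gamma$ of length $R$ using only these letters, and put $f=h_\gamma$ and $t=|v|$. Fix a point $(w,a)$, and let $j$ be the length of the common prefix of $\gamma$ and $w$.

If $j\le t$, then all words with prefix $v\gamma_{t+1}$ agree with $f$ at $(w,a)$.

If $j>t$, then $w$ begins with $v\gamma_{t+1}$. So for each heavy $b\ne\gamma_{t+1}$, all words with prefix $vb$ give $(w,a)$ the label $\mathbf 1[b=a]$. If $f(w,a)=1$, then $a=\gamma_{j+1}$ is such a letter, and we take $b=a$. If $f(w,a)=0$, we take a heavy $b\notin\{a,\gamma_{t+1}\}$, which exists because $R\ge3$.

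In every case, words of total mass at least $1/K$ agree with $f$ at $(w,a)$. ∎

Now take $D$ copies of $H_{R,B}$, with disjoint alphabets and domains. Let $\bar H$ be their product, so that a hypothesis chooses one word in each copy. For each set $E$ of letters, add a point $c_E$ that all hypotheses label $0$.

The VC dimension of $\bar H$ is at most $10D$. Its Helly number is at most that of $H_{R,B}$, since (1) can be satisfied separately in each copy.

**Proposition 11.** *If $B\ge2^{13}$, $\epsilon\le1/16$ and $\delta<3/4$, then $N_{\bar H}(\epsilon,\delta)>DR\ln B/(16\epsilon)$.*

*Proof.* Put $U(c_E)=\{c_E\}\cup\{(w,a):a\in E\}$, and $U(x)=\{x\}$ elsewhere. Every hypothesis uses exactly $r=DR$ letters. By (3), it satisfies $(c_E,0)$ exactly when none of them is in $E$.

Split each alphabet into $R$ groups of size $B$. Let $G$ contain one uniformly random letter from each of the $r$ groups. Let $P_G$ be the law of $(c_E,0)$, where $E$ contains each letter outside $G$ independently with probability $q=4\epsilon/r$, and no letter of $G$. Some hypothesis uses exactly the letters of $G$, so $P_G$ is realizable. A hypothesis with at least $r/2$ letters outside $G$ has robust risk at least $1-e^{-2\epsilon}>\epsilon$.

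Draw $N\le\ln B/(4q)$ examples, and call a letter *unseen* if it lies in none of the sampled sets $E$. All choices of $G$ consisting of unseen letters have the same likelihood. So, given the sample, the letter of $G$ in each group is uniform among the unseen letters of that group.

In each group, the number of unseen letters outside $G$ is binomial, with mean
$$(B-1)(1-q)^N\ge(B-1)e^{-2qN}\ge(B-1)/\sqrt B\ge64.$$
By Chebyshev's inequality, a group has fewer than $16$ unseen letters with probability at most $1/16$. Each such group contains just one letter of $G$. In the other groups, each letter of the output lies in $G$ with conditional probability at most $1/16$.

Hence the output uses on average at most $r/16+r/16$ letters of $G$. By Markov's inequality, with probability at least $3/4$ it uses fewer than $r/2$, and then its robust risk exceeds $\epsilon$. The same holds for some fixed $G$. ∎

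*Proof of Theorem 3(ii) and (iii).* For (ii), take $R=1$, $B=k$ and $D=\ell$. Each copy is the class of $k$ singletons. Its most likely member satisfies (1) with $K=k$, so the Helly number is at most $k$. Every hypothesis has exactly $\ell$ positive points, so the Littlestone dimension is at most $\ell$.

For (iii), take $D=\lfloor d/10\rfloor$, $B=\lfloor\sqrt k\rfloor$ and $R=\lfloor\ln k/(4\ln\ln k)\rfloor$. For large $k$, we have $R\ge3$ and
$$(2R)^{R+1}\le(\ln k)^{2R}\le\sqrt k.$$
So the Helly number is at most $k$ by Proposition 10. Proposition 11 gives both lower bounds. ∎

## V. APPLICATION TO NEURAL NETWORKS

Fix a fully connected feedforward ReLU architecture with biases and an affine output. Assume that it has at least two inputs and at least three units in its first hidden layer. Let $H$ be the class of classifiers $\mathbf 1[F(x)>0]$, where $F$ is computed by this architecture with arbitrary real weights. This class has finite VC dimension [20], so by Theorem 1 it has a PAC learner for every $U$.

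**Proposition 12.** *$H$ has infinite Helly number. Consequently, for some $U$, no proper learner is PAC.*

*Proof.* Restricting the domain cannot increase the Helly number, so we may assume that there are exactly two inputs. The class is then invariant under rotations.

Let $u$ be the number of hidden units and $L=2^u$. Each $F$ is continuous and agrees at every point with one of at most $L$ affine functions. So the boundary of $\{F>0\}$ lies in the zero sets of the nonconstant ones, that is, in at most $L$ lines.

Call $\rho>1$ *attainable* if some $h\in H$ equals $1$ on the closed unit disc and $0$ on $\{\|x\|\ge\rho\}$. The value $4$ is attainable, using
$$F(x)=1-\sum_{j=1}^3\max\{0,\langle e_j,x\rangle-1\},$$
where the $e_j$ are unit vectors at mutual angles $2\pi/3$. Any later layers pass the nonnegative sum unchanged. Let $\rho^*\ge1$ be the infimum of the attainable values.

Suppose $k<\infty$, and put $J=2Lk+1$. Choose an attainable $\rho$ and a number $0<\rho'<\rho^*$ so close together that
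$$\alpha=\arccos(\rho'/\rho)<2\pi/J.$$
Let $h$ witness that $\rho$ is attainable.

The directions in which a line meets the annulus $\{\rho'\le\|x\|\le\rho\}$ are covered by two arcs of length at most $\alpha$. To see this, let $t$ be the distance from the line to the origin. For $t\le\rho'$, each arc has length $\arccos(t/\rho)-\arccos(t/\rho')$, which increases with $t$ up to $\alpha$. For $\rho'<t\le\rho$, each has length $\arccos(t/\rho)<\alpha$.

If $h(x)=1$ and $\|x\|\ge\rho'$, then the ray from the origin through $x$ meets the boundary of $\{h=1\}$ within the annulus. So the direction of $x$ lies in one of $2L$ fixed arcs of length at most $\alpha$.

Rotate $h$ by a uniformly random multiple of $2\pi/J$, and let $\mu$ be the resulting law. Each arc contains at most one of any $J$ equally spaced directions. Hence every point with $\|x\|\ge\rho'$ is labeled $1$ with probability at most $2L/J<1/k$, while the unit disc is always labeled $1$. By (1), $\Pi(\mu)$ equals $1$ on the unit disc and $0$ on $\{\|x\|\ge\rho'\}$. This is impossible if $\rho'\le1$, and otherwise contradicts the definition of $\rho^*$.

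The second claim follows from Proposition 6. ∎

For general perturbation sets, this answers the question of [1] about neural networks, and the gap is infinite. The perturbation sets produced by Proposition 6 are not Euclidean balls. For those, the robust loss of a fixed architecture is semialgebraic and so has finite VC dimension.

## VI. CONCLUSIONS

Under arbitrary perturbation sets, three parameters govern three levels of robust learnability. The VC dimension decides whether learning is possible. Among VC classes, the Helly number decides whether it can be done properly, or equivalently by a suitable RERM. The star number decides whether every RERM succeeds. Halfspaces and ReLU networks show that the three levels are distinct for standard models.

Our sample complexity bounds are optimal when the Helly number is bounded, and also as a function of the Littlestone dimension and the Helly number. One quantitative question remains open. At fixed VC dimension $d\ge10$, the worst-case growth in $k$ lies between $\log^2k/\log\log k$ and $k\log k$, and we do not know whether it is polylogarithmic.
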